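# The limit of a Halpern–Ishikawa algorithm with vanishing steps for pseudocontractive mappings that need not have a common fixed point

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the parallel Halpern–Ishikawa algorithm of Zegeye and Shahzad computes when no common fixed point is assumed. Let $T_1,\dots,T_N$ be uniformly continuous pseudocontractive self-mappings of a closed convex subset of a Hilbert space, and suppose that their weighted mean $T=\sum w_iT_i$ has a fixed point. Let the steps satisfy Ishikawa's conditions, with the inner step of bounded variation, and let the anchor weight divided by the product of the two steps tend to $\lambda\in(0,\infty)$. We prove that the iterates converge strongly to the unique minimizer of $\lambda\|x-u\|^2+\sum w_i\|x-T_ix\|^2$ over the fixed points of $T$, where $u$ is the anchor. For $\lambda=0$ and a compact domain, they approach the set of fixed points of $T$ at which the second term is least. However, every such choice of parameters fails to give convergence for some Lipschitz pair on a ball of $\mathbb R^3$. For $\lambda>0$ and a convergent ratio of steps, we also identify the limit of the cyclic algorithm, which can depend on the order of the mappings.

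**MSC:** 47H05; 47H09; 47J25; 65J15

**Keywords:** pseudocontractive mappings; inconsistent problems; Ishikawa iteration; Kuhn–Tucker set; strong convergence

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $F(S)$ for the fixed point set of a mapping $S$, and $P_K$ for the metric projection onto a closed convex set $K$. A mapping $S:C\to H$ is *pseudocontractive* when $I-S$ is *monotone*, that is,

$$\langle (I-S)x-(I-S)y,\,x-y\rangle\ge 0\quad\text{for all }x,y\in C.\tag{1.1}$$

It is *strictly pseudocontractive* when, for some $\nu>0$, the left side is at least $\nu\|(I-S)x-(I-S)y\|^2$. Nonexpansive mappings have this property with $\nu=1/2$.

Ishikawa [1] approximated a fixed point of a Lipschitz pseudocontraction of a compact convex set by a two-step process with steps $\gamma_n\le\beta_n$, $\beta_n\to0$, $\sum\gamma_n\beta_n=\infty$. For a family $T_1,\dots,T_N$ with $\mathcal F:=\bigcap_iF(T_i)\neq\emptyset$, Zegeye *et al.* [2] proved strong convergence of a cyclic version when $\mathcal F$ has an interior point. Daman and Zegeye [3] used Halpern's anchoring [4] together with their *condition (H)*: $\langle x-T_ix,x-T_jx\rangle\ge0$ for all $i,j,x$.

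Zegeye and Shahzad [5] removed both assumptions by giving each mapping its own auxiliary point. With fixed weights $w_i>0$, $\sum w_i=1$, and $x_0,u\in C$, their algorithm reads

$$\begin{cases}y_{ni}=(1-\beta_n)x_n+\beta_nT_ix_n,\quad i=1,\dots,N;\\[2pt] x_{n+1}=\alpha_nu+(1-\alpha_n)\Big((1-\gamma_n)x_n+\gamma_n\sum_{i=1}^Nw_iT_iy_{ni}\Big).\end{cases}\tag{1.2}$$

**Theorem ZS** ([5], Theorem 3.2, for fixed weights) *Let $T_1,\dots,T_N:C\to C$ be $L$-Lipschitz pseudocontractions with $\mathcal F\ne\emptyset$. Suppose that $0<a\le\gamma_n\le\beta_n\le\beta<1/(1+\sqrt{1+L^2})$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $x_n\to P_{\mathcal F}u$.*

In practice one may not know whether $\mathcal F$ is empty. Put

$$T:=\sum_{i=1}^Nw_iT_i,\qquad D:=F(T),\qquad V(x):=\sum_{i=1}^Nw_i\|x-T_ix\|^2.\tag{1.3}$$

For $x\in D$, the number $V(x)$ is the variance of the points $T_1x,\dots,T_Nx$.

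The inconsistent case has been studied at length for nonexpansive mappings. Parallel projection methods find least-squares solutions [6], and Wittmann's theorem [7], applied to $T$, gives $P_Du$. Under-relaxed cyclic methods are related to $D$ in [8], although their limit cycles need not converge as the relaxation vanishes [9]. In that setting each residual $x-T_ix$ is constant on $D$, so $V$ does not distinguish between points of $D$.

For pseudocontractions it does. If $J$ is skew and linear, then $I-J$ and $I+J$ are pseudocontractive, their mean is $I$, and $V(x)=\|Jx\|^2$. Condition (H) excludes this cancellation, and (1.2) was designed to cope with it. This raises the following question.

*When no common fixed point is assumed, does the algorithm (1.2) prefer some points of $D$ to others, and if so, which?*

We answer it under the following conditions:

- **(C1)** $0<\gamma_n\le\beta_n\le1$, $\ \sum\gamma_n\beta_n=\infty$, $\ \sum|\beta_{n+1}-\beta_n|<\infty$;
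- **(C2)** $\beta_n\to0$;
- **(C3)** $0\le\alpha_n\le1$ and $\alpha_n/(\gamma_n\beta_n)\to\lambda\in[0,\infty)$.

Conditions (C1) and (C2) are Ishikawa's, together with a variation bound that holds whenever $\{\beta_n\}$ is nonincreasing.

For $\lambda>0$ and $D\ne\emptyset$, we show that $\{x_n\}$ converges strongly to the minimizer of $\lambda\|x-u\|^2+V(x)$ on $D$. Uniform continuity of the mappings suffices. For $\lambda=0$ and compact $C$, the iterates approach the minimizers of $V$ on $D$, but they need not converge. We also treat small constant steps and the cyclic algorithm.

The closest earlier work is the following. The iterations of Bruck [10] and Chidume and Zegeye [11], applied to $T$, do not see the individual mappings. The tuples $(x,x-T_1x,\dots,x-T_Nx)$ with $x\in D$ form an extended solution set, or Kuhn–Tucker set, in the sense of Eckstein and Svaiter [12]. Alotaibi *et al.* [13] compute best approximations from such sets using resolvents, dual variables and half-space projections. Our limit is a best approximation of this kind, and the new fact is that (1.2) finds it with none of these devices.

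That a discretization can implicitly penalize the norms of the summands is known from backward error analysis of smooth gradient methods [14]. We assume neither smoothness nor a potential. For the related same-sample stochastic extragradient method, Yoon and Loizou [15] prove last-iterate convergence under quasi-strict monotonicity, an assumption not made here.

## 2 Preliminaries

In this section $T_1,\dots,T_N:C\to C$ are uniformly continuous pseudocontractions. Put $A_i:=I-T_i$ and $A:=I-T=\sum w_iA_i$. Bold letters denote elements of $H^N$, with inner product $\langle\mathbf a,\mathbf b\rangle:=\sum w_i\langle a_i,b_i\rangle$. Set

$$\mathbf Ax:=(A_1x,\dots,A_Nx),\qquad Z:=\{(z,\mathbf Az):z\in D\}\subset H\times H^N .$$

Thus $V(x)=\|\mathbf Ax\|^2$. We shall use the inequality $\|\sum w_ia_i\|\le\|\mathbf a\|$.

**Lemma 2.1** *For every $\theta>0$ there is $K>0$ such that $\|T_ix-T_iy\|\le\theta+K\|x-y\|$ for all $i$ and all $x,y\in C$. The same holds for the $A_i$. In particular, these mappings are bounded on bounded sets.*

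*Proof* Choose $\rho>0$ such that $\|x-y\|\le\rho$ implies $\|T_ix-T_iy\|\le\theta$. Divide an arbitrary segment $[x,y]$ into at most $1+\|x-y\|/\rho$ pieces of length at most $\rho$. $\square$

**Lemma 2.2** (see [16]) *Let $Y$ be a nonempty closed convex subset of a real Hilbert space $E$, and let $\Lambda:Y\to E$ be Lipschitz and strongly monotone. Then exactly one $\zeta\in Y$ satisfies $\langle\Lambda\zeta,\xi-\zeta\rangle\ge0$ for all $\xi\in Y$. If $\Lambda\xi=\xi-\xi_0$, this point is $P_Y\xi_0$.*

**Lemma 2.3** (see [16]) *If $S,S':C\to H$ are nonexpansive and have a common fixed point, then $F((1-t)S+tS')=F(S)\cap F(S')$ for $0<t<1$.*

The next lemma adapts the convexity of the extended solution set [12] to self-mappings of $C$. Let $H_0$ be the closed linear span of $C-C$. Each $A_i$ takes its values in $H_0$.

**Lemma 2.4** *A pair $(z,\mathbf v)\in C\times H_0^N$ belongs to $Z$ if and only if $\sum w_iv_i=0$ and*

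$$\sum_{i=1}^Nw_i\big(\langle A_iq_i,q_i-z\rangle-\langle v_i,q_i\rangle\big)\ge0\quad\text{for all }q_1,\dots,q_N\in C.\tag{2.1}$$

*Consequently, $Z$ is closed and convex.*

*Proof* When $\sum w_iv_i=0$, the left side of (2.1) equals $\sum w_i\langle A_iq_i-v_i,q_i-z\rangle$. Hence necessity follows from monotonicity.

For sufficiency, fix $i$ and $q\in C$. Take $q_j=z$ for $j\neq i$ and $q_i=z+t(q-z)$. Dividing by $w_it$ and letting $t\downarrow0$, we obtain

$$\langle A_iz-v_i,q-z\rangle\ge0.\tag{2.2}$$

The weighted sum of these inequalities is $\langle Az,q-z\rangle\ge0$, and the choice $q=Tz$ gives $Az=0$. The weighted sum therefore vanishes for every $q$, so equality holds in (2.2). Thus $A_iz-v_i$ lies in $H_0$ and is orthogonal to $H_0$, whence $v_i=A_iz$.

The last assertion follows because the conditions are affine and continuous in $(z,\mathbf v)$. $\square$

The following lemma replaces the usual demiclosedness argument. It says that weighted time averages of $(x_k,\mathbf Ax_k)$ behave like points of $Z$, without requiring any residual to be small. Averaging of this kind goes back to ergodic theorems such as Passty's [17].

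**Lemma 2.5** *Let $B\subset C$ be bounded, and let $\ell$ be a continuous affine function on $H\times H^N$ that is nonnegative on $Z$ (which may be empty). For every $\eta>0$ there is $\varepsilon>0$ with the following property. If $x_m,\dots,x_n\in B$ and*

$$0<\gamma_k\le\beta_k\le\varepsilon,\quad\|x_{k+1}-x_k+\gamma_kAx_k\|\le\varepsilon\gamma_k\quad(m\le k<n),\qquad\sum_{k=m}^{n-2}|\beta_{k+1}-\beta_k|\le\varepsilon,$$

*then, with $s_k:=\gamma_k\beta_k$,*

$$\sum_{k=m}^{n-1}s_k\,\ell(x_k,\mathbf Ax_k)\ge-\eta\Big(1+\sum_{k=m}^{n-1}s_k\Big).\tag{2.3}$$

*Proof* Suppose not. For each $\varepsilon=1/j$, choose a finite sequence that satisfies the hypotheses and violates (2.3). Let $\sigma_j$ be its sum $\sum s_k$, and let $E_j$ denote the mean over $m\le k<n$ with weights $s_k/\sigma_j$. Since $\ell(x,\mathbf Ax)$ is bounded on $B$, the failure of (2.3) implies

$$\inf_j\sigma_j>0\qquad\text{and}\qquad E_j\,\ell(x_k,\mathbf Ax_k)<-\eta.\tag{2.4}$$

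Write $x_{k+1}=x_k-\gamma_k(Ax_k+d_k)$ with $\|d_k\|\le\varepsilon$. Then, with constants independent of $j$ and $k$,

$$s_kAx_k=\beta_k(x_k-x_{k+1})+O(\varepsilon s_k),$$

$$2s_k\langle Ax_k,x_k\rangle=\beta_k\big(\|x_k\|^2-\|x_{k+1}\|^2\big)+O(\varepsilon s_k).$$

For any vectors or scalars $\xi_k$, summation by parts gives

$$\Big\|\sum_{k=m}^{n-1}\beta_k(\xi_k-\xi_{k+1})\Big\|\le3\varepsilon\max_k\|\xi_k\|.$$

As $\inf\sigma_j>0$, it follows that

$$E_jAx_k\to0\qquad\text{and}\qquad E_j\langle Ax_k,x_k\rangle\to0\qquad\text{as }j\to\infty.\tag{2.5}$$

Along a subsequence, $(E_jx_k,E_j\mathbf Ax_k)$ converges weakly to some $(z,\mathbf v)\in C\times H_0^N$, and $\sum w_iv_i=0$ by (2.5). For $q_1,\dots,q_N\in C$, monotonicity yields

$$0\le\sum_iw_i\langle A_iq_i-A_ix_k,q_i-x_k\rangle=\sum_iw_i\big(\langle A_iq_i,q_i-x_k\rangle-\langle A_ix_k,q_i\rangle\big)+\langle Ax_k,x_k\rangle.$$

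Applying $E_j$ and passing to the limit, we obtain (2.1). Hence $(z,\mathbf v)\in Z$. But (2.4) gives $\ell(z,\mathbf v)\le-\eta$, a contradiction. $\square$

The proof of the last lemma uses a last-index argument in the manner of Maingé [18].

**Lemma 2.6** *Let $r_n,\psi_n\ge0$, $0<s_n\le1$, $\sum s_n=\infty$ and $\eta>0$. Suppose that*

$$r_n+\sum_{k=m}^{n-1}s_k\psi_k\le r_m+\eta\Big(1+\sum_{k=m}^{n-1}s_k\Big)\quad\text{for all }n>m\ge m_0.\tag{2.6}$$

*Then:*

(i) $\limsup_n\big(\sum_{k\le n}s_k\psi_k\big)/\big(\sum_{k\le n}s_k\big)\le\eta$;

(ii) *if $\delta>0$ and $\psi_k\ge2\eta$ whenever $r_k\ge\delta$, then $\limsup_nr_n\le\delta+2\eta$.*

*Proof* For (i), take $m=m_0$. For (ii), part (i) provides an index $m_1\ge m_0$ with $\psi_{m_1}<2\eta$, so that $r_{m_1}<\delta$. Given $n>m_1$, let $m$ be the largest index below $n$ with $r_m<\delta$. Then $\psi_k\ge\eta$ for $m<k<n$, and (2.6) gives $r_n\le\delta+\eta(1+s_m)$. $\square$

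## 3 Main results

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $T_1,\dots,T_N:C\to C$ be uniformly continuous pseudocontractions. Let $\{x_n\}$ be generated by (1.2), where* (C1)–(C3) *hold with $\lambda>0$. If $D\ne\emptyset$, then*

$$x\mapsto\lambda\|x-u\|^2+\sum_{i=1}^Nw_i\|x-T_ix\|^2$$

*has a unique minimizer $p_\lambda$ on $D$, and $\{x_n\}$ converges strongly to $p_\lambda$. If $D=\emptyset$, then $\{x_n\}$ is unbounded.*

*Proof* Put $s_n:=\gamma_n\beta_n$, $\mathbf a_n:=\mathbf Ax_n$, $R_n:=1+\|\mathbf a_n\|$ and

$$\hat x_n:=(1-\gamma_n)x_n+\gamma_n\sum_iw_iT_iy_{ni},$$

so that $x_{n+1}=\alpha_nu+(1-\alpha_n)\hat x_n$.

*Step 1. An inequality for one step.* Let $e_{ni}:=T_ix_n-T_iy_{ni}$. Then

$$\hat x_n=x_n-\gamma_n\sum_iw_i(a_{ni}+e_{ni}).\tag{3.1}$$

Take any $p\in D$, and put $\mathbf c:=\mathbf Ap$ and $\mathbf h_n:=\mathbf a_n+\mathbf e_n-\mathbf c$. Since $\sum w_ic_i=0$ and $x_n-y_{ni}=\beta_na_{ni}$, we have

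$$\hat x_n=x_n-\gamma_n\sum_iw_ih_{ni},\qquad h_{ni}=(A_iy_{ni}-c_i)+\beta_na_{ni}.$$

Monotonicity gives $\langle A_iy_{ni}-c_i,y_{ni}-p\rangle\ge0$ and $\langle Ax_n,x_n-p\rangle\ge0$. Hence

$$\sum_iw_i\langle h_{ni},x_n-p\rangle\ge\sum_iw_i\langle A_iy_{ni}-c_i,x_n-y_{ni}\rangle=\beta_n\langle\mathbf h_n-\beta_n\mathbf a_n,\mathbf a_n\rangle.$$

Using $\gamma_n^2\le s_n$, we obtain

$$\begin{aligned}\|\hat x_n-p\|^2&\le\|x_n-p\|^2-s_n\big(2\langle\mathbf h_n,\mathbf a_n\rangle-2\beta_n\|\mathbf a_n\|^2-\|\mathbf h_n\|^2\big)\\&=\|x_n-p\|^2-s_n\big((1-2\beta_n)\|\mathbf a_n\|^2-\|\mathbf c-\mathbf e_n\|^2\big).\end{aligned}\tag{3.2}$$

For $N=1$ we have $\mathbf c=0$, and this is Ishikawa's inequality [1]. So far only $\gamma_n\le\beta_n$ has been used.

*Step 2. Three properties.* Since $x_n-y_{ni}=O(\beta_nR_n)$ and $\beta_n\to0$, Lemma 2.1 gives $\mathbf e_n=o(R_n)$. Thus

$$\hat x_n=x_n-\gamma_nAx_n+o(\gamma_nR_n).\tag{3.3}$$

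Assume that $D\ne\emptyset$. By Lemma 2.4, the point $(u,\mathbf 0)$ has a unique nearest point $(p,\mathbf c)$ in $Z$ for the Hilbert norm $(\lambda\|z\|^2+\|\mathbf v\|^2)^{1/2}$. This says exactly that $p_\lambda$ exists, is unique, and equals $p$. With $\mathbf g:=\mathbf c$, Lemma 2.2 gives

$$\ell(z,\mathbf v):=2\lambda\langle p-u,z-p\rangle+2\langle\mathbf g,\mathbf v-\mathbf c\rangle\ge0\quad\text{on }Z,\tag{3.4}$$

and (3.2) gives

$$\|\hat x_n-p\|^2\le\|x_n-p\|^2-s_n\big(\|\mathbf a_n-\mathbf c\|^2+2\langle\mathbf g,\mathbf a_n-\mathbf c\rangle\big)+o(s_nR_n^2).\tag{3.5}$$

Steps 3 and 4 use only (3.3)–(3.5) and the relation $x_{n+1}=\alpha_nu+(1-\alpha_n)\hat x_n$. They do not use the particular value of $\mathbf g$.

*Step 3. Boundedness.* Put $r_n:=\|x_n-p\|^2$. For large $n$, the error term in (3.5) is at most $s_n(1+\frac12\|\mathbf a_n-\mathbf c\|^2)$. Therefore

$$\|\hat x_n-p\|^2\le r_n+s_n(1+2\|\mathbf g\|^2).$$

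Also $s_n\le2\alpha_n/\lambda$ for large $n$. By convexity of the squared norm,

$$r_{n+1}\le(1-\alpha_n)r_n+\alpha_n\Big(\|u-p\|^2+\frac2\lambda\big(1+2\|\mathbf g\|^2\big)\Big).$$

By induction, $\{x_n\}$ is bounded, and hence so is $\{R_n\}$.

*Step 4. Convergence.* Since $\alpha_n=o(\gamma_n)$, (3.3) implies $\hat x_n-x_n\to0$ and

$$x_{n+1}=x_n-\gamma_nAx_n+o(\gamma_n).\tag{3.6}$$

As $\alpha_n=\lambda s_n+o(s_n)$, we have

$$\begin{aligned}r_{n+1}&=\|\hat x_n-p\|^2+2\alpha_n\langle u-\hat x_n,\hat x_n-p\rangle+\alpha_n^2\|u-\hat x_n\|^2\\&=\|\hat x_n-p\|^2-2\lambda s_n\big(r_n+\langle p-u,x_n-p\rangle\big)+o(s_n).\end{aligned}$$

Together with (3.5), this yields

$$r_{n+1}\le r_n-s_n\big(2\lambda r_n+\ell(x_n,\mathbf Ax_n)\big)+o(s_n).\tag{3.7}$$

Fix $\delta>0$ and put $\eta:=\lambda\delta$. By (C1), (C2), (3.4) and (3.6), Lemma 2.5 applies, with $\eta/2$ in place of $\eta$, to every segment $x_m,\dots,x_n$ with $m$ sufficiently large. For such $m$ we may also assume that the error in (3.7) is at most $\eta s_k/2$ at each index $k\ge m$. Summing (3.7), we obtain (2.6) with $\psi_k=2\lambda r_k$. Lemma 2.6(ii) gives $\limsup r_n\le(1+2\lambda)\delta$. Since $\delta$ is arbitrary, $x_n\to p$.

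*Step 5. The case $D=\emptyset$.* Suppose that $\{x_n\}$ is bounded. Then (3.3) again gives (3.6). As $Z=\emptyset$, we may apply Lemma 2.5 with $\ell\equiv-1$ and $\eta=1/2$. It gives $\sum_{k\ge m}s_k\le1$ for large $m$, contrary to (C1). $\square$

We turn to $\lambda=0$. This case includes the process without an anchor. It also includes constant steps with $\alpha_n\to0$, as in Theorem ZS, so we do not assume (C2) at first. Let $G$ denote the set of minimizers of $V$ on $D$. If $\mathcal F\neq\emptyset$, then $G=\mathcal F$.

**Theorem 3.2** *Let $C$ and $T_1,\dots,T_N$ be as in Theorem 3.1, with $C$ bounded. Then $G\ne\emptyset$, and $c_i:=p-T_ip$ does not depend on $p\in G$. For every $\delta>0$ there is $\beta_*>0$ such that, whenever* (C1) *holds,* (C3) *holds with $\lambda=0$, and $\lim\beta_n<\beta_*$, every sequence (1.2) satisfies:*

(a) $\displaystyle\limsup_{n\to\infty}\frac{\sum_{k\le n}\gamma_k\beta_k\sum_iw_i\|x_k-T_ix_k-c_i\|^2}{\sum_{k\le n}\gamma_k\beta_k}\le\delta$;

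(b) $\limsup_{n\to\infty}d(x_n,G)^2\le3\delta$, *provided that $C$ is compact.*

*In particular, if* (C2) *also holds, the means in* (a) *tend to zero. If, moreover, $C$ is compact, then $d(x_n,G)\to0$ and $x_n-T_ix_n\to c_i$ for each $i$.*

*Proof* The last assertion of Theorem 3.1 shows that $D\neq\emptyset$. By Lemmas 2.1 and 2.4, $Z$ is convex and weakly compact. Hence $\mathbf A(D)$ is closed and convex and has a unique element $\mathbf c$ of least norm. By Lemma 2.2,

$$\ell(z,\mathbf v):=2\langle\mathbf c,\mathbf v-\mathbf c\rangle\ge0\quad\text{on }Z.$$

Since $\sum w_ic_i=0$, we have $G=\{x\in C:\mathbf Ax=\mathbf c\}$. This set is nonempty, closed and convex.

Keep the notation of Step 1 above, and put $r_n:=d(x_n,G)^2$ and $\psi_n:=\|\mathbf a_n-\mathbf c\|^2$. As $C$ is bounded, $\|\mathbf e_n\|\le\omega(\beta_n)$ for a bounded function $\omega$ that does not depend on the parameters and satisfies $\omega(t)\to0$ as $t\to0$. Also $\|x_{n+1}-\hat x_n\|\le\alpha_n\operatorname{diam}C$. Put

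$$\rho_n:=\beta_n+\omega(\beta_n)+\alpha_n/s_n.$$

From (3.1), and from (3.2) with $p=P_Gx_n$, we get

$$\|x_{n+1}-x_n+\gamma_nAx_n\|\le K\rho_n\gamma_n,$$

$$r_{n+1}\le r_n-s_n\big(\psi_n+\ell(x_n,\mathbf Ax_n)\big)+K\rho_ns_n,$$

where $K$ depends only on $C$ and the mappings.

Given $\eta>0$, take $\varepsilon$ from Lemma 2.5 for $B=C$ and $\eta/2$. Choose $\beta_*$ so small that $\lim\beta_n<\beta_*$ forces $\beta_n\le\varepsilon$ and $K\rho_n\le\min\{\varepsilon,\eta/2\}$ for all large $n$. By (C1), the tail variation of $\{\beta_n\}$ is eventually at most $\varepsilon$. Summation then gives (2.6) for some $m_0$. With $\eta\le\delta$, Lemma 2.6(i) proves (a).

If $C$ is compact, there is $\mu>0$ such that $\|\mathbf Ax-\mathbf c\|^2\ge\mu$ whenever $x\in C$ and $d(x,G)^2\ge\delta$. With $\eta\le\min\{\delta,\mu/2\}$, Lemma 2.6(ii) proves (b).

Under (C2) we may take $\delta$ arbitrarily small, and the final assertion follows from the uniform continuity of the $A_i$. $\square$

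The next theorem shows that the restriction $\lambda>0$ in Theorem 3.1 is necessary, however slowly $\alpha_n/(\gamma_n\beta_n)$ tends to zero. The use of faces with alternating slopes is borrowed from [9].

**Theorem 3.3** *Let $C$ be the closed ball of radius $5$ about the origin of $\mathbb R^3$. Fix $L>1$, $x_0,u\in C$, weights $w_1,w_2$, and any parameters satisfying* (C1)–(C3) *with $\lambda=0$. Then there are $L$-Lipschitz pseudocontractions $T_1,T_2:C\to C$ for which the sequence (1.2) does not converge.*

*Proof* For $k\ge1$, let

$$D_k:=\big\{(\xi_1,0,\xi_3):|\xi_3|\le1,\ \ 1-3^{-k}-(-1)^k3^{-k-1}\xi_3\le\xi_1\le2\big\}.$$

The lower bound for $\xi_1$ lies between $1-4\cdot3^{-k-1}$ and $1-2\cdot3^{-k-1}$. Hence $D_{k+1}\subset D_k$, and $\xi_1>0$ on $D_1$. The unique point of $D_k$ with least first coordinate is

$$g_k:=\big(1-4\cdot3^{-k-1},\,0,\,(-1)^k\big).$$

Let $\mathcal S$ be the set of nonexpansive mappings $C\to D_1$. It is convex and complete in the supremum norm. Put $J(\xi_1,\xi_2,\xi_3):=(-\xi_2,\xi_1,0)$ and $\tau:=\min\{1/2,L-1\}$. For $S\in\mathcal S$, define

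$$T_1:=S+\tau w_2J,\qquad T_2:=S-\tau w_1J.$$

These mappings are $L$-Lipschitz and pseudocontractive. They map $C$ into itself because $\sqrt5+5/2<5$. Their weighted mean is $S$, and $V(x)=\tau^2w_1w_2\xi_1^2$ on $F(S)$. Denote the corresponding iterates by $x_n(S)$. For each fixed $n$, the map $S\mapsto x_n(S)$ is continuous on $\mathcal S$, by induction on $n$.

Start with $S_1:=P_{D_1}$ and $n_0:=0$. Suppose that $S_k\in\mathcal S$ has been chosen with $F(S_k)=D_k$. For this mapping $G=\{g_k\}$, so $x_n(S_k)\to g_k$ by Theorem 3.2. There are therefore $n_k>n_{k-1}$ and $\delta_k>0$ such that

$$\|x_{n_k}(S)-g_k\|<\tfrac12\quad\text{whenever }S\in\mathcal S\text{ and }\|S-S_k\|_\infty\le\delta_k.\tag{3.8}$$

Put $S_{k+1}:=(1-t_k)S_k+t_kP_{D_{k+1}}$, with $t_k\in(0,1)$ so small that

$$\|S_{k+1}-S_k\|_\infty\le2^{-k}\min_{j\le k}\delta_j.$$

By Lemma 2.3, $F(S_{k+1})=D_{k+1}$, and the induction continues.

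The mappings $S_k$ converge uniformly to some $S\in\mathcal S$, and $\|S-S_k\|_\infty\le\delta_k$ for every $k$. By (3.8), the third coordinate of $x_{n_k}(S)$ exceeds $1/2$ for even $k$ and is below $-1/2$ for odd $k$. $\square$

We next treat the anchored form of the cyclic process of [2]. Starting from $z_{n0}:=x_n$, it is given by

$$\begin{cases}y_{ni}=(1-\beta_n)z_{n,i-1}+\beta_nT_iz_{n,i-1};\\ z_{ni}=(1-w_i\gamma_n)z_{n,i-1}+w_i\gamma_nT_iy_{ni},\quad i=1,\dots,N;\\ x_{n+1}=\alpha_nu+(1-\alpha_n)z_{nN}.\end{cases}\tag{3.9}$$

**Theorem 3.4** *Let $C$ and $T_1,\dots,T_N$ be as in Theorem 3.1, with $D\ne\emptyset$. Assume* (C1)–(C3) *with $\lambda>0$, and suppose that $\gamma_n/\beta_n\to\kappa$. Then the sequence (3.9) converges strongly to the unique $p\in D$ such that*

$$\lambda\langle p-u,q-p\rangle+\sum_{j=1}^Nw_j\Big\langle A_jp+\kappa\sum_{i<j}w_iA_ip,\ A_jq-A_jp\Big\rangle\ge0\quad\text{for all }q\in D.\tag{3.10}$$

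*In particular, $p=p_\lambda$ if $\kappa=0$.*

*Proof* Note that $0\le\kappa\le1$. Define $(M\mathbf v)_j:=v_j+\kappa\sum_{i<j}w_iv_i$. If $\sum w_iv_i=0$, then

$$\langle M\mathbf v,\mathbf v\rangle=\|\mathbf v\|^2-\frac\kappa2\sum_iw_i^2\|v_i\|^2\ge\frac12\|\mathbf v\|^2.$$

Hence $(z,\mathbf v)\mapsto(\lambda(z-u),M\mathbf v)$ is Lipschitz and strongly monotone on $Z$. By Lemmas 2.2 and 2.4, (3.10) has a unique solution $p$. Put $\mathbf c:=\mathbf Ap$ and $\mathbf g:=M\mathbf c$. Then (3.4) holds, and it remains to verify (3.3) and (3.5) for $\hat x_n:=z_{nN}$.

We omit the index $n$, and write $\mathbf a=\mathbf Ax$, $R=1+\|\mathbf a\|$ and $s=\gamma\beta$. We have

$$z_i=z_{i-1}-\gamma w_ih_i,\qquad h_i:=A_iy_i+\beta A_iz_{i-1}.$$

If $z_{i-1}-x=O(\beta R)$, then Lemma 2.1 gives successively

$$A_iz_{i-1}=a_i+o(R),\quad y_i-x=O(\beta R),\quad A_iy_i=a_i+o(R),\quad h_i=a_i+o(R),$$

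and so $z_i-x=O(\beta R)$. By induction,

$$z_i=x-\gamma\sum_{j\le i}w_ja_j+o(\gamma R),\tag{3.11}$$

which includes (3.3).

Monotonicity at $y_i$ and at $z_{i-1}$, together with $z_{i-1}-y_i=\beta A_iz_{i-1}$, gives

$$\langle h_i,z_{i-1}-p\rangle\ge\beta\langle a_i-c_i,a_i\rangle+(1+\beta)\langle c_i,z_{i-1}-p\rangle+o(\beta R^2).$$

Since $\sum w_ic_i=0$, (3.11) implies

$$\sum_iw_i\langle c_i,z_{i-1}-p\rangle=-\gamma\sum_{j<i}w_iw_j\langle c_i,a_j\rangle+o(\gamma R).$$

Now add the identities

$$\|z_i-p\|^2=\|z_{i-1}-p\|^2-2\gamma w_i\langle h_i,z_{i-1}-p\rangle+\gamma^2w_i^2\|h_i\|^2.$$

We obtain $\|z_N-p\|^2\le\|x-p\|^2-sQ+o(sR^2)$, where

$$Q:=2\langle\mathbf a-\mathbf c,\mathbf a\rangle-2\kappa\sum_{j<i}w_iw_j\langle c_i,a_j\rangle-\kappa\sum_iw_i^2\|a_i\|^2.$$

Substitute $\mathbf a=\mathbf c+\mathbf f$. The terms without $\mathbf f$ add up to $-\kappa\|\sum w_ic_i\|^2=0$. The terms linear in $\mathbf f$ add up to

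$$2\langle\mathbf c,\mathbf f\rangle-2\kappa\sum_jw_j\Big\langle\sum_{i\ge j}w_ic_i,f_j\Big\rangle=2\langle M\mathbf c,\mathbf f\rangle.$$

The quadratic terms are $2\|\mathbf f\|^2-\kappa\sum w_i^2\|f_i\|^2\ge\|\mathbf f\|^2$. This proves (3.5), and Steps 3 and 4 of the proof of Theorem 3.1 give $x_n\to p$. $\square$

The first corollary explains why the term $V$ is not seen in the classical settings.

**Corollary 3.5** *In Theorem 3.1, let $D\ne\emptyset$. If every $T_i$ is strictly pseudocontractive (in particular, nonexpansive), then $x_n\to P_Du$. If the family satisfies condition* (H), *then $D=\mathcal F$ and $x_n\to P_{\mathcal F}u$.*

*Proof* For $p,q\in D$, the nonnegative numbers $\langle A_ip-A_iq,p-q\rangle$ have weighted sum zero. In the strictly pseudocontractive case this forces $A_ip=A_iq$, so $V$ is constant on $D$. Under (H), we have $0=\|Ap\|^2\ge\sum w_i^2\|A_ip\|^2$, so $V=0$ on $D$. $\square$

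For monotone mappings, Theorem 3.1 applies with $T_i=I-A_i$. The same conclusion holds for the average of ordinary extragradient steps [19].

**Corollary 3.6** *Let $A_1,\dots,A_N:H\to H$ be monotone and uniformly continuous, and suppose that $\sum w_iA_i$ has a zero. Assume* (C1)–(C3) *with $\lambda>0$, and let*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\Big(x_n-\gamma_n\sum_{i=1}^Nw_iA_i(x_n-\beta_nA_ix_n)\Big).$$

*Then $\{x_n\}$ converges strongly to the zero of $\sum w_iA_i$ that minimizes $\lambda\|x-u\|^2+\sum w_i\|A_ix\|^2$ among all zeros.*

*Proof* Put $y_{ni}:=x_n-\beta_nA_ix_n$, and in Step 1 take $e_{ni}:=A_iy_{ni}-A_ix_n$. Then (3.1) holds and $h_{ni}=A_iy_{ni}-c_i$. The same calculation gives (3.2) with $1$ in place of $1-2\beta_n$. Steps 2–4 are unchanged. $\square$

## 4 Numerical examples

In the first example the iterates can be computed exactly.

**Example 4.1** Let $C=H=\mathbb R^3$ and $w_1=w_2=1/2$, and let $J$ be as in the proof of Theorem 3.3. For $b\in\mathbb R$, put

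$$T_1x:=x-Jx-(0,0,b),\qquad T_2x:=x+Jx+(0,0,b).$$

Then $T=I$, $D=\mathbb R^3$ and $V(x)=\xi_1^2+\xi_2^2+b^2$. If $b\ne0$, neither mapping has a fixed point. Direct calculation gives $\hat x_n=x_n+\gamma_n\beta_nJ^2x_n$.

For $\lambda\ge0$, take $x_0=u=(1,0,0)$ and

$$\gamma_n=\beta_n=(n+\lambda+2)^{-1/2},\qquad\alpha_n=\frac{\lambda}{n+\lambda+1}.$$

Conditions (C1)–(C3) hold, and induction shows that

$$x_n=\Big(\frac\lambda{\lambda+1}+\frac1{n+\lambda+1},\,0,\,0\Big).$$

For $\lambda>0$, the limit is the minimizer of $\lambda\|x-u\|^2+V(x)$, as Theorem 3.1 asserts.

**Table 1** First coordinate of $x_n$ in Example 4.1

| $n$ | 0 | 10 | 100 | 1,000 | limit |
|---|---|---|---|---|---|
| $\lambda=0$ | 1.0000 | 0.0909 | 0.0099 | 0.0010 | 0 |
| $\lambda=1$ | 1.0000 | 0.5833 | 0.5098 | 0.5010 | 1/2 |
| $\lambda=3$ | 1.0000 | 0.8214 | 0.7596 | 0.7510 | 3/4 |

If $b=0$, then $\mathcal F$ is the third coordinate axis, yet for $\lambda>0$ the limit lies outside $\mathcal F$. Thus the lower bound on the steps in Theorem ZS cannot simply be replaced by Ishikawa's conditions.

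**Example 4.2** Let $C=H=\mathbb C$, regarded as a real Hilbert space. Take $w_1=w_2=w_3=1/3$ and $T_j=I-A_j$, where

$$A_1x:=\mathrm i(x+1),\qquad A_2x:=-\mathrm i(x-1),\qquad A_3x:=-2\mathrm i.$$

Then $D=\mathbb C$. Let $u=0$ and $\lambda=\kappa=1$. The parallel algorithm converges to $0$.

For the cyclic algorithm in the order $T_1,T_2,T_3$, condition (3.10) becomes $\frac53p=\frac19(p+1)$, so the limit is $1/14$. In the order $T_2,T_1,T_3$, it becomes $\frac53p=\frac19(p-1)$, so the limit is $-1/14$. The order of the mappings therefore affects the limit even though the steps vanish.

**Remark 4.3** If $G\ne\emptyset$, then $p_\lambda\to q:=P_Gu$ as $\lambda\downarrow0$, by the usual Tikhonov argument. Indeed, $G$ is closed and convex by Lemma 2.4, and minimality gives

$$\|p_\lambda-u\|\le\|q-u\|,\qquad V(p_\lambda)\le V(q)+\lambda\|q-u\|^2.$$

As $Z$ is weakly closed, every weak cluster point of $p_\lambda$ lies in $G$, and hence equals $q$. The first inequality makes the convergence strong. When $\mathcal F\ne\emptyset$, the point $q$ is the limit in Theorem ZS. Theorem 3.3 shows that, without a common fixed point, no prescribed parameters satisfying (C1)–(C3) with $\lambda=0$ reach $q$ for all families.

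**Remark 4.4** Theorem 3.1 needs no common fixed point, compactness, interior point, condition (H) or Lipschitz constant. In exchange it uses vanishing steps, fixed weights and an inner step of bounded variation. For $\lambda=0$ on a bounded noncompact set, we have proved convergence of the residuals only in the mean. We give no rate of convergence.
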